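# The Limits of Tree-Structured Costs in Wasserstein Distributionally Robust Policy Evaluation and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization bounds the cost of a policy when the contexts met at deployment differ from those in the logged data. Its finite sample guarantees for discrete contextual bandits need more samples than contexts, so in practice contexts are pooled by regression trees. We study how much this pooling can gain when the tree model is correct and the contexts are uniform on $\mathcal X=\{0,1\}^m$. We construct two trees, each pooling at least $|\mathcal X|^{1/30}$ contexts in every leaf, whose difference is essentially a spike at one context. It follows that the tabular rate $\sqrt{|\mathcal X|/n}$ remains optimal for such trees, up to logarithmic factors, in both evaluation and learning. For trees with $n^\alpha$ leaves and unrestricted depth, we determine the minimax evaluation error with its exact constant. At a fixed radius $\epsilon$ it is asymptotic to $\epsilon/(2H^{-1}(1-\alpha)\log_2 n)$, where $H$ is the binary entropy function.

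## 1 Introduction

In a contextual bandit, each record consists of a context, the action taken, and the cost of that action. Off-policy evaluation (OPE) uses $n$ such records to estimate the cost of a given policy, and off-policy learning (OPL) uses them to choose one. When the population may change before deployment, distributionally robust optimization (DRO) replaces the average cost by its largest value over a set of nearby distributions.

Early work defined this set by the KL divergence (Si et al., 2020; Mu et al., 2022). Shen et al. (2024) used the Wasserstein distance. For uniform contexts and binary actions and costs, their Theorems 3.2 and 5.1 give an error of order $\sqrt{|\mathcal X|\log|\mathcal X|/n}$. Luong et al. (2026) removed the dependence on the cost support, weakened the coverage assumption, and proved a matching lower bound for learning. Their model is also tabular, and their rate retains a factor $\sqrt{|\mathcal X|}$ under uniform contexts.

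These guarantees do not cover the stroke trial studied by Shen et al. (2024), which has 9,936 contexts and 4,340 training records. The authors therefore fit one regression tree per action and evaluate the uniformly random policy under context shifts. One would expect a correct tree model to replace $|\mathcal X|$ in the bound by the number of leaves. This is what happens for mean squared error; see Xu et al. (2026) for a recent theory.

A Wasserstein adversary, however, chooses where the fitted costs are evaluated, so pointwise errors matter. Wager and Walther (2015) show that fitted leaf values concentrate around leaf averages, uniformly over trees with large leaves. Cattaneo et al. (2022) show that greedy splitting can be inaccurate pointwise because it creates small leaves. Neither result says whether *any* estimator is pointwise accurate when all true leaves are large. Closest to our setting, Gourdeau et al. (2021, 2022) study classification under adversarial bit flips. They hide a small subcube to prove sample lower bounds exponential in the number of flips, and they obtain upper bounds by controlling the expansion of the error region. We use both ideas.

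In this paper, we show that the expected improvement fails for two natural classes of trees. For trees of depth $29m/30$, no leaf is small, yet the rate of Shen et al. (2024) is optimal up to logarithmic factors. Not knowing the splits thus costs a power of the number of leaves. For trees with a bounded number of leaves, the error decreases only logarithmically. The work of Gourdeau et al. anticipates this order, and we find the exact constant as a function of the tree size and the radius. To our knowledge, the construction and the constant are both new.

## 2 Problem definition and preliminaries

Let $P^0$ be the uniform distribution on $\mathcal X=\{0,1\}^m$, and let $\|\cdot\|$ be the $L^2(P^0)$ norm. The letter $C$ denotes an absolute constant.

**Assumption 2.1.** The records $(X_i,A_i,Y_i)$, $i\le n$, are i.i.d. The context $X_i$ has law $P^0$, the action $A_i$ is uniform on $\{1,2\}$ and independent of $X_i$, and $Y_i$ is Bernoulli with mean $\mu_{A_i}(X_i)$.

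We write $\pi_0$ for the uniformly random policy. Let $W$ be the optimal transport cost for the squared Euclidean distance, which on $\mathcal X$ equals the Hamming distance. As in the stroke trial experiment, only the contexts shift. For a radius $\epsilon>0$, the robust value of a policy $\pi$ is

$$
V(\pi)=\Phi(l_\pi),\qquad \Phi(l)=\sup_{W(P^0,Q)\le\epsilon}\mathbb E_Q[l],\qquad l_\pi(x)=\sum_a\pi(a|x)\mu_a(x).
$$

The functional $\Phi$ is monotone, subadditive, and 1-Lipschitz in the supremum norm. In particular, the best value over all policies is $V^*=\Phi(\min_a\mu_a)$.

A *tree* is a $[0,1]$-valued function computed by a binary decision tree that queries no coordinate twice on a path. A leaf of depth $j$ is a subcube of codimension $j$ and mass $2^{-j}$. Trees with $S$ and $S'$ leaves have a common refinement with at most $SS'$ leaves.

**Definition 2.2.** The model $\mathcal M^{\rm dep}_d$ consists of the pairs $(\mu_1,\mu_2)$ of trees of depth at most $d$. The model $\mathcal M^{\rm leaf}_s$ consists of the pairs that are constant on the leaves of one common tree with at most $s$ leaves. For a model $\mathcal M$, the minimax evaluation error and regret are

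$$
\mathcal E(\mathcal M,\pi)=\inf_{\hat V}\sup_{\mathcal M}\mathbb E|\hat V-V(\pi)|,\qquad
\mathcal R(\mathcal M)=\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E[V(\hat\pi)-V^*].
$$

Our lower bounds use two elementary facts.

**Lemma 2.3.** (i) Let $\mathbb P_0,\mathbb P_1$ be two laws of the data. If every decision has nonnegative losses $\ell_0,\ell_1$ with $\ell_0+\ell_1\ge\Delta$, then every decision rule satisfies $\max_i\mathbb E_i\ell_i\ge\frac\Delta2(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))$.

(ii) If $K$ is a subcube of codimension $j\ge1$ and $0\le\rho\le\min\{1,2\epsilon/j\}$, then $(1-\rho)P^0+\rho P^0(\cdot\mid K)$ lies in the Wasserstein ball.

*Proof.* For (i), integrate $\ell_0+\ell_1$ against $\min(\mathbb P_0,\mathbb P_1)$. For (ii), overwrite the $j$ coordinates fixed by $K$ with probability $\rho$, at expected cost $\rho j/2$. ∎

## 3 Policy evaluation with trees of bounded depth

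We begin with the example behind our main lower bound.

**Theorem 3.1.** For every integer $t\ge1$, there are trees $f\ge g$ on $\{0,1\}^{30t}$, both of depth at most $29t$, such that

$$
f(0)=1,\qquad g(0)=0,\qquad \sum_{x\ne0}\big(f(x)-g(x)\big)^2\le1 .
$$

Appendix A.1 gives the construction. The sum is unnormalized. Although every leaf contains at least $2^t$ contexts, all other contexts together contribute no more to the squared distance than the origin does.

The idea is to arrange disjoint sets of contexts in a very long ring, with the origin as one of the sets. The tree $f$ merges each set with one neighbor, and $g$ merges it with the other. Both descend slowly around the ring, and they jump back up on opposite sides of the origin. The binary reflected Gray code gives such a ring when each leaf has two contexts. Replacing its bits by blocks of $t$ bits enlarges the leaves, but shortens the ring to $2^{m/t}$ sets. Our encoding makes both the leaves and the ring exponentially large.

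**Theorem 3.2.** Let Assumption 2.1 hold, with $m\ge30$ and $29\le d\le m$. Set $t=\min\{\lfloor d/29\rfloor,\lfloor m/30\rfloor\}$ and $N=2^{30t}$, so that $N\ge2^{-30}\min\{|\mathcal X|,2^{30d/29}\}$. Then

$$
\frac1{32}\min\Big\{1,\frac\epsilon d\Big\}\min\Big\{1,\sqrt{\frac Nn}\Big\}
\;\le\;\mathcal E(\mathcal M_d^{\rm dep},\pi_0)\;\le\;
C\sqrt{\frac{\min\{|\mathcal X|,4^d\}\,d\log m}{n}}. \tag{3.1}
$$

The upper bound holds for every evaluation policy.

See Appendix A.2 for the proof. For fixed $\epsilon$, $d\ge29m/30$ and $n\ge|\mathcal X|$, both sides of (3.1) equal $\sqrt{|\mathcal X|/n}$ up to logarithmic factors in $|\mathcal X|$. In this range the tree model gives no polynomial improvement on Shen et al. (2024), even for evaluating the policy that collected the data.

If the splits were known, estimating the leaf averages would give error $O(\sqrt{d2^d/n})$. With unknown splits, the costs can still be learned with mean squared error $O(2^d\log(mn)/n)$. Take $m=30t$, $d=29t$ and $n=|\mathcal X|$. Both of these errors then vanish polynomially, and every leaf expects at least $n^{1/30}$ records. Nevertheless, every estimator of the robust value has worst-case error $\Omega(\epsilon/\log n)$.

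**Remark 3.3.** Shen et al. (2024) also allow cost shifts of radius $\epsilon_c$. For Bernoulli costs, these replace $\mu_a$ by $\min\{1,\mu_a+\epsilon_c\}$. Our hard instances have means at most $3/4$, so the lower bound in (3.1) persists for all $\epsilon_c\le1/4$.

## 4 Policy evaluation with trees of bounded size

We next limit the number of leaves and allow any depth. Let $H^{-1}:[0,1]\to[0,1/2]$ be the inverse of the binary entropy function, measured in bits, and write $\bar\epsilon=\min\{1,\epsilon\}$. All parameters may depend on $n$.

**Theorem 4.1.** Let Assumption 2.1 hold, with $2\log_2n\le m\le n^{O(1)}$. Suppose that $s=n^{\alpha+o(1)}$ and $\bar\epsilon=n^{-\beta+o(1)}$, where $\alpha>0$, $0\le\beta<1/2$ and $\alpha+\beta<1$. If $\pi(1|\cdot)$ is a tree with $n^{o(1)}$ leaves, then

$$
\mathcal E(\mathcal M_s^{\rm leaf},\pi)=\frac{1+o(1)}2\,\min\Big\{1,\ \frac{\epsilon}{H^{-1}(1-\alpha-\beta)\,\log_2n}\Big\}.
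$$

The proof appears in Appendix A.3. For example, $\sqrt n$ leaves and a fixed radius give an error of about $4.5\,\epsilon/\log_2n$.

The denominator is a sphere-covering radius. It is the distance at which the neighborhoods of $s$ subcubes of mass $1/n$ can first cover a fraction $\bar\epsilon$ of the contexts. The gain from shorter moves can be estimated accurately, while the gain from longer moves can be hidden. An optimal estimator computes the former and adds half the largest possible value of the latter.

Shen et al. (2024) note that their bound does not depend on the radius, and they suggest a cost radius of order $n^{-1/2}$. A context radius of that order preserves the root-$n$ rate without any model, because $0\le V(\pi)-\mathbb E_{P^0}l_\pi\le\epsilon$. Theorem 4.1 shows that any polynomially larger context radius destroys this rate for trees of polynomial size.

## 5 Policy learning with tree-structured costs

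Both obstructions also apply to learning, even when the learner may output any randomized policy.

**Theorem 5.1.** (i) Under the conditions of Theorem 3.2, both bounds in (3.1) hold for $\mathcal R(\mathcal M_d^{\rm dep})$.

(ii) Under the conditions of Theorem 4.1 with $\epsilon$ fixed, $\mathcal R(\mathcal M_s^{\rm leaf})=\Theta(\epsilon/\log n)$ as $n\to\infty$, with constants depending only on $\alpha$.

Appendix C contains the proof. In the hard instances for (i), an optimal policy is itself a tree of depth at most $d$. The factor $\sqrt{|\mathcal X|}$ in the tabular regret bound of Luong et al. (2026) therefore survives when both the costs and the optimal policy pool polynomially many contexts.

## 6 Conclusion

A correct tree model does not, in general, replace the number of contexts by the number of leaves in Wasserstein DRO. Depth $29m/30$ leaves the tabular rate intact, and a bound on the number of leaves yields a logarithmic rate with an explicit constant.

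Two questions remain open. When $d$ is small relative to $m$, we locate the sample complexity only between $2^{30d/29}$ and $4^d$, up to factors polynomial in $d$ and $\log m$. We also do not determine the constant in Theorem 5.1(ii). Our estimators are not claimed to be computationally efficient, and our lower bounds concern large trees, so they do not contradict the depth-four results reported for the stroke trial.

# Appendix

## A Proofs for Off-Policy Evaluation

### A.1 Proof of Theorem 3.1

Split the $30t$ coordinates into an array $y\in\{0,1\}^{3\times9t}$ and three *control blocks* of $t$ bits each.

**The array.** A *word* is a string $w=\sigma_1\cdots\sigma_j$ over $\{1,2,3\}$ with $0\le j\le8t$ and no two consecutive letters equal. The array *encodes* $w$ if there are indices $0=p_0<p_1<\dots<p_j\le j+t-1$ such that:

- $y(\sigma_i,p_i)=1$ for $1\le i\le j$;
- the entries $y(\sigma_i,p)$ with $p_{i-1}<p<p_i$ are arbitrary, and we call them *free*;
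- all other entries are zero.

Let $Z_w$ be the set of arrays encoding $w$. The empty word has $Z_\emptyset=\{0\}$.

**Lemma A.1.** The sets $Z_w$ are pairwise disjoint, and $|Z_w|\le2^{6t}$. For each letter $\sigma$, there is a query procedure that reads at most $26t$ entries of $y$, decides whether $y\in Z_w\cup Z_{w\sigma}$ for some word $w\sigma$, and if so returns $w$.

The procedure follows a chain of markers backwards, in the spirit of the pointer functions of Göös et al. (2018).

**The control blocks.** The *signature* $b\in\{0,1\}^3$ records which blocks are nonzero. We use six signatures, each labelled by a letter:

| signature | 000 | 100 | 110 | 010 | 011 | 001 |
|---|---|---|---|---|---|---|
| label | 1 | 2 | 2 | 3 | 3 | 1 |

In this cyclic order they form a hexagon in which neighbors differ in one bit. Three edges join equal labels. The other three, called *mixed*, are $\{000,100\}$, $\{110,010\}$ and $\{011,001\}$.

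**The ring.** Form a graph on the words by joining $w$ to $w\sigma$ with an edge labelled $\sigma$. A word of length less than $8t$ meets one edge of each label. A word of length $8t$ meets only one edge.

A *state* is a pair $(b,w)$ such that $w$ meets an edge with the label of $b$. We identify it with the set of contexts having signature $b$ and array in $Z_w$. These sets are disjoint. Each has at most $2^{2t}2^{6t}=2^{8t}$ elements, since at most two control blocks are nonzero.

Define two perfect matchings on the states.

- The *first matching* joins $(b,w)$ to $(b,w\sigma)$, where $\sigma$ is the label of $b$.
- The *second matching* keeps $w$ fixed. If $|w|<8t$, it joins the six states at $w$ along the mixed edges. If $|w|=8t$, it joins the only two states at $w$.

**Lemma A.2.** The union of the two matchings is a single cycle of length $2M$, where $M=6(2^{8t}-1)$.

*Proof of Theorem 3.1.* List the cycle as $v_1,\dots,v_{2M}$, with $v_{2M+1}=v_1$. Start at $v_1=(000,\emptyset)=\{0\}$, and let $v_2$ be its partner in the first matching. For $1\le i\le M$, set

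$$
f=1-\frac{i-1}M\ \text{ on }v_{2i-1}\cup v_{2i},\qquad g=1-\frac iM\ \text{ on }v_{2i}\cup v_{2i+1}.
$$

Set $f=g=0$ outside the states. Then $f(0)=1$ and $g(0)=0$. Away from the origin, $f-g$ equals $1/M$ on the $M$ even-numbered states and vanishes elsewhere. Hence $f\ge g$ and

$$
\sum_{x\ne0}(f(x)-g(x))^2\le M\cdot2^{8t}\cdot M^{-2}\le1 .
$$

To compute $f$, read all control blocks and return zero if the signature is not in the table. Otherwise run the procedure of Lemma A.1 for its label. This finds the pair of the first matching that contains the context, or shows that there is none. At most $3t+26t$ coordinates are read.

To compute $g$, read the whole array and return zero if it encodes no word. Suppose it encodes $w$.

- If $|w|=8t$, the two signatures at $w$ differ in one block, and we read the other two blocks.
- If $|w|<8t$, read block 3. When it is zero, block 2 distinguishes $\{000,100\}$ from $\{010,110\}$. When it is nonzero, block 1 decides membership in $\{001,011\}$.

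In each case we find the pair of the second matching, if any, after at most $27t+2t$ queries. ∎

### A.2 Proof of Theorem 3.2

*Lower bound.* Apply the trees of Theorem 3.1 to the first $30t$ coordinates, so that $\|f-g\|^2\le2/N$. Let $K$ be the subcube where these coordinates vanish. Put $\theta=\frac14\min\{1,\sqrt{N/n}\}$ and $\rho=\min\{1,\epsilon/d\}$. Consider the two instances

$$
(\mu_1,\mu_2)=(\tfrac12+\theta g,\ \tfrac12-\theta g)\qquad\text{and}\qquad(\mu_1,\mu_2)=(\tfrac12+\theta f,\ \tfrac12-\theta g).
$$

In the first, $l_{\pi_0}\equiv1/2$, so $V(\pi_0)=1/2$. In the second, $l_{\pi_0}\ge1/2$ everywhere and $l_{\pi_0}=(1+\theta)/2$ on $K$. Since $15t\le d$, Lemma 2.3(ii) gives $V(\pi_0)\ge(1+\theta\rho)/2$.

Bernoulli laws with means $u,u'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(u-u')^2$. The divergence between the two data laws is therefore at most

$$
n\cdot\frac12\cdot\frac{16}3\cdot\frac{2\theta^2}N\le\frac13 .
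$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Lemma 2.3(i) gives the lower bound $\theta\rho/8$.

*Upper bound.* Let $\bar d=\min\{m,2d\}$. For each subcube $K$ of codimension at most $\bar d$, define

$$
\hat Y_a(K)=\frac2{nP^0(K)}\sum_{i=1}^nY_i\,\mathbf 1\{X_i\in K,\ A_i=a\}.
$$

Let $\hat\mu_a$ be a tree of depth at most $d$ minimizing $\max_K|\mathbb E_{P^0}[\hat\mu_a\mid K]-\hat Y_a(K)|$. Every context lies in the intersection of a leaf of $\mu_a$ and a leaf of $\hat\mu_a$. This intersection is one of the subcubes $K$, and both trees are constant on it. Consequently,

$$
\|\hat\mu_a-\mu_a\|_\infty\le2\max_K\big|\hat Y_a(K)-\mathbb E_{P^0}[\mu_a\mid K]\big|.
$$

There are at most $(2m+1)^{\bar d}$ such subcubes. Each $\hat Y_a(K)$ is an unbiased average of independent variables whose range and variance are at most $2^{\bar d+1}$. Bernstein's inequality and a union bound give an expected error of at most $C(\sqrt z+z)$, where $z=2^{\bar d}d\log m/n$. The error is also at most one, so

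$$
\mathbb E\|\hat\mu_a-\mu_a\|_\infty\le C\sqrt{2^{\bar d}d\log m/n}. \tag{A.1}
$$

Substituting $\hat\mu_a$ into $V(\pi)$ proves the claim, because $\Phi$ is 1-Lipschitz. ∎

### A.3 Proof of Theorem 4.1

Write

$$
L=\log_2n,\qquad \kappa=H^{-1}(1-\alpha-\beta),\qquad v=\min\{1,\epsilon/(\kappa L)\}.
$$

Then $0<\kappa<1/2$ and $v\ge\bar\epsilon/L$. Let $B(j,k)=\sum_{i\le k}\binom ji$. We use the standard estimate $B(j,k)\le2^{jH(k/j)}$ for $k\le j/2$, which is tight up to a factor $j+1$ for integer $k$.

For an integer $k\ge1$, let $G_k(l)$ be the largest value of $\mathbb E[l(\zeta)-l(x)]$ over joint laws of $(x,\zeta)$ such that $x\sim P^0$, the expected distance is at most $\epsilon$, and the distance never exceeds $k$.

**Lemma A.3.** For every $l:\mathcal X\to[0,1]$,

$$
0\le\Phi(l)-\mathbb E_{P^0}l-G_k(l)\le\min\{1,\epsilon/k\}. \tag{A.2}
$$

If $l,l'$ are trees with at most $S$ leaves, then for every integer $D\ge k$,

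$$
|G_k(l)-G_k(l')|\le2\sqrt{\bar\epsilon B(D,k)}\,\|l-l'\|+S\,B(D,k)\,2^{-D}. \tag{A.3}
$$

We also use a standard regression bound (Györfi et al., 2002, Theorem 7.1). For responses in $[0,1]$, least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions has expected squared $L^2$ error at most twice the best squared error in $\mathcal F$, plus $C(1+\log|\mathcal F|)/n$.

Apply it with covariate $(X,A)$ to the members of $\mathcal M_s^{\rm leaf}$ whose values are multiples of $1/n$. There are at most $(4m(n+1)^2)^s$ of them, so the fitted pair satisfies

$$
\mathbb E\|\hat\mu_a-\mu_a\|^2\le Cs\log(mn)/n. \tag{A.4}
$$

*Proof of the upper bound.* Fix $\kappa_0\in(0,\kappa)$, and set $k=\lfloor\kappa_0L\rfloor$ and $D=\lceil L\rceil$. With $\hat l=\sum_a\pi(a|\cdot)\hat\mu_a$, define

$$
\hat V=\frac2n\sum_{i=1}^n\pi(A_i|X_i)Y_i+G_k(\hat l)+\frac12\min\{1,\epsilon/k\}.
$$

The first term estimates $\mathbb E_{P^0}l_\pi$ with expected error at most $n^{-1/2}$. This is $o(v)$ because $\beta<1/2$.

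Both $l_\pi$ and $\hat l$ are trees with at most $S=n^{\alpha+o(1)}$ leaves. With $\gamma_0=H(\kappa)-H(\kappa_0)>0$, we have $SB(D,k)/n\le\bar\epsilon\,n^{-\gamma_0+o(1)}$. Hence (A.3) and (A.4) give

$$
\mathbb E|G_k(\hat l)-G_k(l_\pi)|\le\bar\epsilon\,n^{-\gamma_0/2+o(1)}=o(v).
$$

By (A.2), $\mathbb E|\hat V-V(\pi)|\le\frac12\min\{1,\epsilon/k\}+o(v)$, uniformly over the model. Letting $\kappa_0\uparrow\kappa$ gives $\limsup\mathcal E/v\le1/2$. ∎

For the lower bound we use two priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). Fix $\kappa_1\in(\kappa,1/2)$ and $\tau\in(0,1)$. Take any $\gamma\in(0,\alpha)$ small enough that

$$
\alpha-\gamma-(1+\gamma)(1-H(\kappa_1))>-\beta+\gamma. \tag{A.5}
$$

This is possible because the inequality is strict at $\gamma=0$. Fix an integer $J>1/\gamma$, and now set

$$
D=\lceil(1+\gamma)L\rceil\le m,\qquad q=n^{\alpha-\gamma}2^{-D}.
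$$

Let $z_i=i\tau/J$ for $1\le i\le J$. By invertibility of the Vandermonde matrix, there are real numbers $\lambda_i$, independent of $n$, with $\sum_i\lambda_iz_i^j=1$ for $1\le j\le J$. Write $\lambda_i=\lambda_i^+-\lambda_i^-$ for their positive and negative parts. For large $n$, define two distributions on $[0,1]$:

- $\nu_0$ puts mass $q\lambda_i^+$ at each $z_i$ and the remainder at zero;
- $\nu_1$ puts mass $q$ at one, mass $q\lambda_i^-$ at each $z_i$, and the remainder at zero.

Their first $J$ moments agree, and each gives mass $O(q)$ to nonzero values.

Divide $\mathcal X$ into $2^D$ *cells* according to the first $D$ coordinates. Under prior $i$, draw a value from $\nu_i$ independently for each cell, and let both $\mu_1$ and $\mu_2$ equal that value on the cell.

**Lemma A.4.** Under either prior, the instance belongs to $\mathcal M_s^{\rm leaf}$ with probability $1-o(1)$. Also with probability $1-o(1)$,

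$$
V(\pi)\le u_0:=2\tau v\ \text{ under prior 0},\qquad
V(\pi)\ge u_1:=\frac{(1-\tau)\kappa}{(1+\gamma)\kappa_1}\,v\ \text{ under prior 1}.
$$

*Proof of the lower bound.* The probability that some cell contains more than $J$ records is at most $n^{J+1}2^{-DJ}\le n^{1-\gamma J}=o(1)$. Given contexts and actions for which this does not happen, the law of the observed costs depends only on the first $J$ moments of $\nu_i$. The two mixture laws of the data therefore have total variation distance $o(1)$.

This remains true after conditioning each prior on the events in Lemma A.4. The estimation error is then at least $(\hat V-u_0)_+$ under prior 0 and at least $(u_1-\hat V)_+$ under prior 1. Lemma 2.3(i) yields $\mathcal E\ge(1-o(1))(u_1-u_0)/2$. Letting $\tau,\gamma\downarrow0$ and then $\kappa_1\downarrow\kappa$ gives $\liminf\mathcal E/v\ge1/2$. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma A.1

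Suppose $y$ encodes $w$, and list the rows of its ones from left to right. The maximal runs of equal rows spell $w$, and the $i$th run ends in column $p_i$. Thus $y$ determines $w$, which proves disjointness.

There are $\binom{j+t-1}j\le\binom{9t}t\le(9e)^t<2^{5t}$ choices of the indices. Each choice leaves $p_j-j<t$ free entries, so $|Z_w|\le2^{6t}$.

Now let $w\sigma$ be a word, with $|w|=j$, and fix admissible indices $p=(p_1,\dots,p_j)$ for $w$. Define the subcube $K(w,p,\sigma)$ by the encoding rules for $w$, but also declare the entries of row $\sigma$ in columns $p_j+1,\dots,j+t$ free. Its dimension is exactly

$$
(p_j-j)+(j+t-p_j)=t.
$$

If the additional free entries all vanish, the array encodes $w$. Otherwise it encodes $w\sigma$, with $p_{j+1}$ the column of its last one. Conversely, every encoding of $w$ or $w\sigma$ arises in this way. Hence

$$
Z_w\cup Z_{w\sigma}=\bigcup_pK(w,p,\sigma).
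$$

The procedure scans the columns from right to left and maintains a *current row*, initially $\sigma$. In each column it reads the two entries outside the current row.

- If both are zero, it moves on.
- If both are one, it rejects.
- If exactly one is one, it records that position, makes its row current, and moves on.

The scan uses at most $18t$ queries. Read from left to right, the recorded positions give a candidate $(w,p)$ of some length $j$. Consecutive letters of $w\sigma$ differ by construction. The procedure rejects if $j\ge8t$ or $p_j>j+t-1$. Otherwise it reads all remaining non-free entries of $K(w,p,\sigma)$, and returns $w$ exactly when $y$ lies in this subcube.

If $y$ belongs to some $K(w,p,\sigma)$, the scan finds $(\sigma_j,p_j),\dots,(\sigma_1,p_1)$ in turn, so the procedure is correct. For any candidate, each free entry lies in the row that was current when its column was scanned. None of these $t$ entries is ever read, so the total number of queries is at most $26t$. ∎

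### B.2 Proof of Lemma A.2

The word graph has $3(2^{8t}-1)$ edges. Each edge accounts for four states, given by its two endpoints and the two signatures with its label. There are thus $2M$ states.

Fix an edge from $w$ to $u=w\sigma$, and let $b,b'$ be the signatures labelled $\sigma$. We claim that the matchings contain a path from $(b,w)$ to $(b',w)$ whose interior consists of all states at words beginning with $u$. We argue by downward induction on $|u|$.

If $|u|=8t$, the path is $(b,w),(b,u),(b',u),(b',w)$.

Otherwise, consider the hexagon of states at $u$. Its three mixed edges belong to the second matching. By induction, the two states labelled $\sigma'$ are joined through the descendants of $u$, for each $\sigma'\ne\sigma$. These five connections trace the hexagon from $(b,u)$ to $(b',u)$. Adding the first-matching edges to $(b,w)$ and $(b',w)$ proves the claim.

At the empty word, all three equal-label pairs are joined by such paths. The mixed edges close them into one cycle through every state. ∎

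### B.3 Proof of Lemma A.3

The first inequality in (A.2) is immediate. For the second, take an optimal coupling for $\Phi(l)$ and cancel every move longer than $k$. These moves have mass at most $\min\{1,\epsilon/k\}$, and each gains at most one.

For (A.3), take an optimal coupling for $G_k(l)$. Replace each destination by the point nearest to its source in the same leaf of $l$. This preserves the gain and does not lengthen any move. Let $\Gamma$ be the restriction of the resulting coupling to $x\ne\zeta$. Its mass is at most $\bar\epsilon$, since every move costs at least one. The coupling is also admissible for $l'$, so with $h=l-l'$,

$$
G_k(l)-G_k(l')\le\int|h(x)|\,d\Gamma+\int|h(\zeta)|\,d\Gamma .
$$

By the Cauchy–Schwarz inequality, the first integral is at most $\sqrt{\bar\epsilon}\,\|h\|$.

A destination in a leaf of depth $j$ differs from its source in at most $k$ coordinates, all among the $j$ fixed by that leaf. On this leaf, the destination marginal therefore has density at most $B(j,k)$ with respect to $P^0$. The leaves of depth at most $D$ contribute at most $\sqrt{\bar\epsilon B(D,k)}\,\|h\|$ to the second integral.

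Each deeper leaf receives mass at most $2^{-j}B(j,k)\le2^{-D}B(D,k)$, because $\Pr(\mathrm{Bin}(j,1/2)\le k)$ is nonincreasing in $j$. There are at most $S$ such leaves, and $|h|\le1$. Adding these bounds and exchanging $l$ and $l'$ proves (A.3). ∎

### B.4 Proof of Lemma A.4

A function that is nonzero on $r$ cells is a tree with at most $Dr+1$ leaves. Under either prior, $\mathbb Er=O(n^{\alpha-\gamma})$. Markov's inequality proves the first assertion.

Under prior 0, let $U_0$ be the fraction of contexts within distance $\kappa D$ of a nonzero cell. Then

$$
\mathbb EU_0=O(q2^{DH(\kappa)})=O(n^{-\beta-\gamma})=o(v).
$$

An admissible coupling moves mass at most $v$ farther than $\kappa D$. All costs are at most $\tau$, so $V(\pi)\le\tau(U_0+v)$. This is at most $2\tau v$ with probability $1-o(1)$.

Under prior 1, put $k=\lceil\kappa_1D\rceil$ and $\Lambda=qB(D,k)$. By (A.5), $\Lambda\ge\bar\epsilon n^\gamma$ for large $n$. Let $U_1$ be the fraction of contexts within distance $k$ of a cell with value one. Then

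$$
\mathbb EU_1\ge1-e^{-\Lambda}\ge\frac\Lambda{1+\Lambda}\ge(1-o(1))\,\bar\epsilon .
$$

The variable $U_1$ is a function of $2^D$ independent Bernoulli($q$) indicators, each of which changes it by at most $B(D,k)2^{-D}$. The Efron–Stein inequality gives

$$
\operatorname{Var}U_1\le qB(D,k)^22^{-D}=\Lambda^2n^{\gamma-\alpha}.
$$

When $\Lambda\le L$, the ratio of the standard deviation to the mean is at most $(1+L)n^{(\gamma-\alpha)/2}=o(1)$. When $\Lambda>L$, we have $\mathbb E(1-U_1)\le1/L$. In either case, $U_1\ge(1-o(1))\bar\epsilon$ with probability $1-o(1)$.

The adversary can move mass $\min\{U_1,\epsilon/k\}$ onto cells with value one. Since $\bar\epsilon\ge\min\{1,\epsilon/k\}$, it follows that

$$
V(\pi)\ge(1-o(1))\min\{1,\epsilon/k\}\ge(1-o(1))\frac{\kappa}{(1+\gamma)\kappa_1}\,v ,
$$

which exceeds $u_1$ for large $n$. ∎

## C Proofs for Off-Policy Learning

### C.1 Proof of Theorem 5.1

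For both upper bounds, let $\hat\pi$ choose an action minimizing $\hat\mu_a(x)$, and put $h=\frac12\sum_a|\hat\mu_a-\mu_a|$. Then $l_{\hat\pi}\le\min_a\mu_a+2h$, so

$$
V(\hat\pi)-V^*\le2\Phi(h). \tag{C.1}
$$

*Part (i).* The upper bound follows from (C.1) and (A.1).

For the lower bound, use $f,g,K,\rho$ from Appendix A.2, and set $\theta=\frac18\min\{1,\sqrt{N/n}\}$. For $F\in\{f,g\}$, define

$$
\mu_1=\tfrac12+\theta(2F-1)_+,\qquad\mu_2=\tfrac12+\theta(1-2F)_+ .
$$

Both instances lie in $\mathcal M_d^{\rm dep}$ and have $\min_a\mu_a\equiv1/2$, so $V^*=1/2$. On $K$, action 1 has excess cost $\theta$ when $F=f$, and action 2 has excess cost $\theta$ when $F=g$. By Lemma 2.3(ii), the regrets of any policy in the two instances sum to at least $\theta\rho$.

At each context, the squared differences of the means, summed over actions, are at most $4\theta^2(f-g)^2$. The KL divergence between the data laws is thus at most $64n\theta^2/(3N)\le1/3$. Pinsker's inequality and Lemma 2.3(i) give $\mathcal R\ge\theta\rho/4$.

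*Part (ii).* Use the estimator in (A.4). Then $h$ is a tree with at most $s^2$ leaves, and $\mathbb E\|h\|\le n^{-(1-\alpha)/2+o(1)}$. Choose $c\in(0,1)$ with $3H(c/3)\le(1-\alpha)/2$, and set $k=\lfloor cL\rfloor$ and $D=\lceil3L\rceil$. Then $B(D,k)\le2n^{(1-\alpha)/2}$. Lemma A.3, applied to $h$ and the zero tree, gives

$$
\mathbb E\Phi(h)\le\frac\epsilon k+n^{-(1-\alpha)/4+o(1)}.
$$

Together with (C.1), this proves the upper bound.

For the lower bound, let $K$ be a subcube of codimension $j=\lceil L\rceil+1$. Compare $(\mu_1,\mu_2)=(\mathbf 1_K,0)$ with $(0,\mathbf 1_K)$. Both have $V^*=0$ and use $j+1\le s$ leaves for large $n$. The data laws agree unless a record falls in $K$, so their total variation distance is at most $1/2$. The two regrets of any policy sum to at least $\min\{1,2\epsilon/j\}$ by Lemma 2.3(ii). Lemma 2.3(i) now gives $\mathcal R=\Omega(\epsilon/\log n)$. ∎
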